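\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Best Inglenook Layouts Need\\ $(3/2+o(1))w$ Moves in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inglenook puzzle, an engine uses a headshunt to rearrange $w$ wagons standing in sidings. Blackburn showed that $2w^2+O(w)$ moves are enough whenever the puzzle can always be solved. This article asks: How far can that bound be lowered by choosing the layout well? Every layout has two positions at least $3w/2-15$ moves apart, and a random rearrangement of all the wagons takes at least $w-2$ moves on average. Both bounds are attained asymptotically by every layout that satisfies Blackburn's solvability inequality, has $w^{o(1)}$ sidings, and has a headshunt and two sidings of length at least $w^{1-o(1)}$. With $w^{o(1)}$ sidings, this length condition is also necessary for attaining the average bound.
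\end{abstract}

\section{Introduction}

This paper determines, to first order, the smallest number of moves that any inglenook layout can guarantee, and gives a wide class of layouts that achieve it. We start with an informal account of the results, and then turn to earlier work and to the plan of the paper.

\subsection{A non-technical summary}

An inglenook layout has several dead-end sidings, all reached from one track called the headshunt. In one move the engine enters a siding, collects or leaves some wagons, and comes back. Blackburn~\cite{Blackburn} found the inequality between track lengths that decides whether the wagons can be put into any order. He proved that $2w^2+12w-10$ moves then suffice for $w$ wagons, exhibited cramped layouts that need $(w^2-1)/2$, and asked for sharper results.

We look at the other end of the scale. Suppose that the final place of every wagon is prescribed.
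\begin{itemize}
\item[(a)] If we may lay as much track as we like, how few moves can we be sure of managing with?
\item[(b)] How much track does this take?
\end{itemize}
The answer to (a) is about three moves for every two wagons. A random rearrangement takes about one move per wagon. As for (b), two long sidings are enough, and the headshunt may be a vanishing fraction of the length of the train. No spare track beyond Blackburn's inequality is required.

For example, enlarge the classic puzzle by a factor $t$: there are $8t$ wagons, a headshunt of length $3t$, and sidings of lengths $5t$, $3t$ and $3t$. The bound in~\cite{Blackburn} is about $128t^2$ moves. We show that the true worst case is $12t+o(t)$, and the average is $8t+o(t)$. These are statements about large $t$; when $t=1$, some problems take $20$ moves~\cite{Blackburn}.

Where does $3/2$ come from? To give a wagon a new neighbour on the side away from the engine, we must at some time make it the last wagon in the headshunt. If two wagons have to exchange such neighbours, one of them must take this role twice. In Figure~\ref{fig:example} this applies to Wagons $1$ and $3$, and also to Wagons $2$ and $4$. Almost all the wagons can be paired in this way, whatever the layout.

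\begin{figure}[ht]
{\footnotesize
\[
\begin{array}{l|r|rl}
\text{Headshunt}&\text{Siding 1}&\text{Siding 2}\\\cline{1-3}
\text{-}&1\;4\;3\;2\;5&\text{-}&\text{(Start)}\\
1\;4\;3\;2&5&\text{-}\\
1\;4&5&3\;2\\
1&4\;5&3\;2\\
1\;3&4\;5&2\\
1&3\;4\;5&2\\
1\;2&3\;4\;5&\text{-}\\
\text{-}&1\;2\;3\;4\;5&\text{-}&\text{(Finish)}
\end{array}
\]}
\caption{Wagons $1$ to $4$ are last in the headshunt six times between them}
\label{fig:example}
\end{figure}

The main work is to show that nothing worse can happen. Apart from a negligible number of moves, our solutions have two phases.
\begin{itemize}
\item Phase~1 spends one move per wagon. It gets about half of the couplings right, and leaves the resulting pieces of train thoroughly jumbled.
\item Phase~2 spends one move on each remaining coupling. This is possible because of the jumbling: hardly any orders of the pieces are awkward.
\end{itemize}
The proof counts the orders that can be reached. It shows that short solutions exist, but we do not give an efficient algorithm for finding them.

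\subsection{Related literature}

Blackburn~\cite{Blackburn} surveys the history of the puzzle and the literature on sorting wagons. Small inglenook puzzles now serve as benchmarks for constraint solvers~\cite{XCSP}. Han, Stiffler, Bekris and Yu~\cite{Han} and Szegedy and Yu~\cite{SzegedyYu} bound the cost of rearranging stacks of limited height when items move one at a time. I know of no earlier publication that finds the leading constant for an inglenook with a long headshunt.

The closest work concerns \emph{prefix transpositions}, which move an initial block of a sequence to a later place. Dias and Meidanis~\cite{DiasMeidanis} introduced them, and conjectured that $n-\lfloor n/4\rfloor$ is the number required to sort $n$ symbols in the worst case. Labarre~\cite{Labarre} proved the lower bound $\lfloor 3n/4\rfloor$; for upper bounds see~\cite{ChitturiSudborough,Nair}. With two sidings, a pair of moves acts as a prefix transposition on a suitable listing of the wagons. The converse fails, since the engine can divide only the train that it is coupled to, and can draw out at most a headshunt's length of it. So upper bounds for prefix transpositions do not carry over to inglenooks.

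Our $3w/2$ lower bound adapts Labarre's argument, which in turn rests on the distance formula for the star graph~\cite{Akers}. The `circuits' of Section~\ref{sec:solve} come from the alternating cycles of Bafna and Pevzner~\cite{BafnaPevzner}. The only results we use without proof are Blackburn's bound and a theorem of Erd\H{o}s~\cite{Erdos}.

\subsection{Structure of the paper}

Section~\ref{sec:statements} states the results, and reduces the upper bounds (Theorem~\ref{thm:upper}) to a lemma about a simpler puzzle. Section~\ref{sec:bulk} shows how to carry out many short sequences of moves with almost no waste, and Section~\ref{sec:solve} uses this to prove the lemma. Section~\ref{sec:lower} proves the lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:short}).

\section{Problem statement and a simpler puzzle}
\label{sec:statements}

We use the model of~\cite{Blackburn}. A \emph{layout} has $w$ wagons, a headshunt of length $h$, and $s$ sidings of lengths $m_1\geq m_2\geq\cdots\geq m_s$. A \emph{word} is a sequence of distinct wagons, possibly empty, and a \emph{factor} is a consecutive part of a word.

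\begin{definition}
A \emph{position} is a list $(W_0,W_1,\ldots,W_s)$ of words that together contain each wagon once, with $|W_0|\leq h$ and $|W_i|\leq m_i$ for $i\geq1$. (Each track is read in the direction away from the engine.) A \emph{move} changes $W_0$ and one other word $W_i$, keeping the concatenation $W_0W_i$ fixed. Positions and moves form the \emph{inglenook graph}.
\end{definition}

The \emph{slack} of a layout is
\[
h-1+m_1+\cdots+m_s-\max\{h-1,m_1,\ldots,m_s\}-w.
\]
Blackburn's inequality says that the slack is non-negative. We need the following, from Theorems~1 and~7 of~\cite{Blackburn} and their proofs: \emph{if $w,s,h>1$ and the slack is non-negative, then the inglenook graph is connected and has diameter at most $2w^2+12w-10$.}

A \emph{relabelling} of a position $p$ is obtained by permuting the wagons among their places. Write $\bar d(p)$ for the mean distance from $p$ to its $w!$ relabellings. Positions in different components are at infinite distance.

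\begin{theorem}
\label{thm:lower}
In every layout, every position $p$ has a relabelling at distance at least $3w/2-15$, and satisfies $\bar d(p)\geq w-2$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
Take a sequence of layouts with non-negative slack, in which $w\to\infty$, $2\leq s\leq w^{o(1)}$ and
\[
\min\{h,m_2\}\geq w^{1-o(1)}.
\]
Then the inglenook graph has diameter $(3/2+o(1))w$, and every position $p$ has $\bar d(p)=(1+o(1))w$.
\end{theorem}

The length condition is exactly the right one for the average:

\begin{theorem}
\label{thm:short}
Fix $\beta$ with $0\leq\beta<1$. Take a sequence of layouts in which $w\to\infty$, $2\leq s\leq w^{o(1)}$ and $\min\{h,m_2\}\leq w^\beta$. Then every position $p$ has $\bar d(p)\geq(2/(1+\beta)-o(1))w$.
\end{theorem}

To prove Theorem~\ref{thm:upper} we pass to the \emph{Line puzzle}, in which all the track lengths are replaced by one integer $K$. A \emph{line} is a word containing all $w$ wagons. The line of a position is $W_0W_1\cdots W_s$.

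\begin{definition}
A \emph{switch} replaces a pair of words $(AB,V)$ by $(AV,B)$. When $A$ ends with the wagon $x$, this is the switch \emph{at}~$x$. It is its own inverse.
\end{definition}

\begin{definition}
In a \emph{turn} we cut the line into $a$ pieces, possibly empty. We may select disjoint pairs $(U,V)$ of pieces, each pair containing at most $w/K$ wagons, and apply any number of switches to each pair. We then join all the pieces in any order. The \emph{overhead} of the turn is $a+K^4$, and the overhead of a sequence of turns is the sum of their overheads.
\end{definition}

\begin{lemma}
\label{lem:line}
Fix $\eps>0$, and let $w,K\to\infty$ with $K=w^{o(1)}$. Choose a target line.
\begin{enumerate}
\item[(a)] For large $w$, every line can be taken to the target with at most $(3/2+\eps)w$ switches and overhead at most $\eps w$.
\item[(b)] All but $o(w!)$ lines can be taken to the target with at most $(1+\eps)w$ switches and overhead at most $\eps w$.
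\end{enumerate}
\end{lemma}

The proof occupies the next two sections. Here we deduce Theorem~\ref{thm:upper}, with the help of two lemmas about real shunting.

\begin{lemma}
\label{lem:simulate}
Let $2\leq s\leq K\leq w$ and $b=\lceil w/K\rceil$. Suppose that $h$, $m_2$ and the slack are all at least $20sb$. If a turn with $n$ switches and $a$ pieces takes the line of $p$ to the line of $p'$, then $p$ and $p'$ are at distance at most $n+O(a+K^4)$. The implied constant is absolute.
\end{lemma}

\begin{proof}
We have $\sum m_i\geq w+20sb$. In particular, every line is the line of some position.

First, two positions whose lines differ by reordering at most ten pieces are $O(K^2)$ moves apart. To see this, divide the wagons into $w'\leq w/b+2s+10$ blocks of at most $b$ wagons, each block being a factor of a single track in both positions. Give the tracks quotas $h'=\lfloor h/b\rfloor$ and $m_i'=\lfloor m_i/b\rfloor$. The layout with these lengths and $w'$ wagons has slack at least
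\[
w/b+20s-(s+2)-w'\geq0.
\]
Hence $\sum m'_i\geq w'$. From either position we can therefore empty the headshunt and then bring every siding within its quota, moving one block at a time to a siding that is below quota. This takes $O(K)$ moves. Now treat blocks as wagons, ignore sidings with quota zero, and apply Blackburn's bound.

Second, let $T$ be a factor of the line with at most $2b$ wagons. In $O(K^2)$ moves we can bring $T$ to the points end of Siding~1, with the headshunt empty, with $2b$ free places in Siding~2, and with the other wagons in their old order. We can return it to its place at the same cost. While we work on $T$, let $U$ list its wagons in the headshunt and in one of these two sidings, and let $V$ list those in the other. If $U=AB$, at most one move leaves $A$ in the headshunt and $B$ in the siding. Exchanging the roles of the sidings then gives $(AV,B)$. So a switch costs at most one move.

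Two adjacent factors of $T$ can be exchanged by four switches:
\[
(ABCD,\emptyset)\to(ABC,D)\to(ABD,C)\to(AC,BD)\to(ACBD,\emptyset).
\]
If $T=AUVD$, and $j$ switches take $(U,V)$ to $(U',V')$, then $j+6$ switches take $T$ to $AU'V'D$: form $(AU,VD)$, make the $j$ switches, join the two words, and exchange $D$ with $V'$ if necessary.

Third, any reordering of $a$ pieces costs $O(a+K^4)$ moves, by the usual three-stage method. Divide the old line and the new line into at most $K$ blocks of at most $b$ wagons each. This refines the pieces into at most $a+2K$ parts. Within each old block, group the parts by their new block, using the second step. Reorder the at most $K^2$ groups one at a time, using the first step. Then sort the parts within each new block.

Finally, to perform the turn, reorder the pieces so that the selected pairs are at the start of the line. Collect them into at most $K+1$ factors of at most $2b$ wagons, make the switches by the second step, and reorder again.
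\end{proof}

\begin{lemma}
\label{lem:swap}
Suppose that $h\geq2$ and the slack is non-negative. In a position with an empty headshunt and at least two non-empty sidings, any two wagons can be exchanged in $O(w/h+s)$ moves.
\end{lemma}

\begin{proof}
It is enough to exchange any wagon $x$ with the first wagon $y$ of another siding, since every exchange is a product of at most five of these. Let $x$ be the $d$th wagon in its siding. As the slack is non-negative, the other sidings have $f\geq d-h+1$ free places.

Pick up $y$. Transfer $\min\{f,d-1\}$ of the wagons in front of $x$ to the other sidings, up to $h-1$ at a time, keeping a place for $y$ in its own siding. Put $y$ there. At most $h-2$ wagons remain in front of $x$; draw them into the headshunt. Now pick up $y$ and then $x$, and leave each in the other's place. Reverse the preparatory moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
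By Theorem~\ref{thm:lower}, only upper bounds are needed. We begin by creating some slack. Let $g=\min\{h,m_2,w\}$ and $z=\lfloor g/(s^2\log w)\rfloor=w^{1-o(1)}$. Call a siding \emph{long} if its length is at least $2z$.

Given two positions, do the following to each. Empty the headshunt, which is possible as $\sum m_i\geq w$. Then move single wagons until Siding~1 holds at least $2z$ and every other long siding holds at least $z$. As $w>2sz$, we can always take them from a siding that holds more than $2z$. Next, use Lemma~\ref{lem:swap} on one of the positions, a place at a time, until the two agree on the last $z$ wagons of each long siding and the first $z$ wagons of Siding~1. In both positions, draw these first $z$ wagons into the headshunt. All this takes $O(sz(w/h+s))=o(w)$ moves.

We now regard the wagons on which we have forced agreement as parts of the buffer stops and the engine. This shortens the headshunt and each long siding by $z$, and so raises the slack by $z$. The new layout has $w-o(w)$ wagons, and Lemma~\ref{lem:simulate} applies to it with $K=\lceil40sw/z\rceil=w^{o(1)}$. By Lemma~\ref{lem:line}(a), the two positions are at most $(3/2+O(\eps))w$ moves apart, for every fixed $\eps>0$.

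If one position is a uniformly random relabelling of the other, make the same preliminary moves in both. After the exchanges, the remaining wagons are still uniformly permuted. By Lemma~\ref{lem:line}(b) the distance is at most $(1+O(\eps))w$ with probability $1-o(1)$. It is always $O(w)$, so the bound on $\bar d(p)$ follows.
\end{proof}

\section{Manoeuvres in bulk}
\label{sec:bulk}

In this section and the next, $K$ is as in Lemma~\ref{lem:line} and $w$ is sufficiently large. A quantity is \emph{bounded} if it is at most a constant that depends only on the other constants in play, and not on $w$, $K$ or the lines involved.

A \emph{set of segments} $\cS$ is a set of non-empty words that together contain each wagon once. A \emph{link} $xy$ is a pair of consecutive wagons in a segment. So the links form directed paths, and these paths are the segments. An \emph{ordering} of $\cS$ is a line obtained by concatenating its segments.

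\begin{definition}
Let $x_1y_1,\ldots,x_ly_l$ be distinct links, and call the segments containing them \emph{inputs}. The sequence $(x_1,\ldots,x_l)$ is a \emph{manoeuvre} of length $l$ if the inputs can be arranged into a pair $(U,V)$ on which the switches at $x_1,\ldots,x_l$ can be made in turn. To \emph{perform} it on $\cS$, we delete the $l$ links $x_iy_i$ and create the $l-1$ links $x_iy_{i-1}$ with $i\geq2$.
\end{definition}

All the resulting links are present in the pair after the switches. So they do form a set of segments, with one more member than before. Note that $V$ then starts with $y_l$.

Think of the links as changing in steps, where Step~$i$ deletes $x_iy_i$ and, if $i\geq2$, creates $x_iy_{i-1}$. The \emph{root} of Step~$i$ is the first wagon of the path containing $x_i$ just before that step. For $i\geq2$, the path starting at $y_{i-1}$ lies in $V$ at that time, so the root is not $y_{i-1}$. Every root is therefore the first wagon of an input.

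Number the inputs $1,\ldots,r$. The \emph{type} of the manoeuvre records their arrangement in $(U,V)$, together with the sequence of roots as a sequence of these numbers. Other wagons may be placed before, between or after the inputs without affecting the legality of the switches. The way these wagons are carried about depends only on the type.

\begin{lemma}
\label{lem:criterion}
Let $x_1y_1,\ldots,x_ly_l$ be distinct links, and change them in steps as above. Suppose that the root of Step~$i$ is not $y_{i-1}$ for any $i\geq2$, and that at most one wagon is the root of more than one step. Then $(x_1,\ldots,x_l)$ is a manoeuvre.
\end{lemma}

\begin{proof}
The first hypothesis ensures that no step closes a cycle, and that the roots are exactly the first wagons of the inputs. Treat the roots as symbols. Let $\omega$ be the repeated one, or any one if none is repeated. Start from $(U,V)=(\omega,\emptyset)$. For $i=l,l-1,\ldots,1$, append the $i$th root to $U$ if it is not $\omega$, and then switch at this root. This is possible, as $\omega$ stays at the start of $U$.

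Switches are their own inverses, so on the resulting pair we can switch at the roots in the order $1,\ldots,l$. Now replace each symbol by its input. By induction, the real pair after Step~$i$ is obtained from the symbolic one by replacing each symbol by its current path, and putting the path from $y_i$ at the start of $V$. So each $x_i$ lies in $U$ when it is needed.
\end{proof}

Arranging the inputs of one manoeuvre costs about as much as the manoeuvre itself. We want to arrange many at once, and we first study a continuous version of this problem.

Fix a type with $r$ inputs. A \emph{ribbon} is a finite concatenation of real intervals, each with a colour in $\{1,\ldots,r\}$. To \emph{imitate} the type on a pair $(U,V)$ of ribbons, choose points $p_1,\ldots,p_r$, with $p_i$ interior to an interval of colour $i$, arranged in $(U,V)$ as the inputs are. Then switch at these points in the order given by the roots, each $p_i$ staying with the material on its left. (The points used become ends of intervals, and so cannot be chosen again.) In a \emph{run}, we cut a ribbon at an interior point of an interval to form $(U,V)$, imitate the type several times, and join the two ribbons.

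\begin{lemma}
\label{lem:ribbon}
Let $M\geq r$. Take one interval of each colour, and cut each into $4M+3$ parts. The parts can be joined into a ribbon that admits $M$ successive runs, each with $\lfloor M/r\rfloor$ imitations.
\end{lemma}

\begin{proof}
Let $p_0$ denote the start of $V$. A switch at $p_i$ exchanges what follows $p_i$ with what follows $p_0$. So the type determines a permutation $\sigma_0$ of $\{0,\ldots,r\}$ such that, after an imitation, $p_i$ is followed by what used to follow $p_{\sigma_0(i)}$. Let $\sigma$ be obtained by deleting $0$ from its cycle. If $\sigma_0(0)\neq0$, an imitation leaves colour $\sigma_0(0)$ at the start of $V$. Hence every junction made by an imitation leads from some colour $i$ to colour $\sigma(i)$, apart from at most one junction in the first imitation of a run.

Renumber the colours along the cycles of $\sigma$, so that $\sigma(i)\leq i+1$ for all $i$. Call a junction from colour $i$ to a colour greater than $i+1$ a \emph{jump}. Including its final join, a run makes at most two jumps.

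Join the parts so that the colours read $1,2,\ldots,r$ repeated $4M+3$ times, and mark the $4M+2$ junctions between repeats. Marked junctions are never cut. A \emph{rainbow} is a stretch between consecutive marks that has no jump. It starts with colour $1$ and ends with colour $r$, so it contains every colour. At the start of each of the $M$ runs there are at least $2M+1$ rainbows. So we can cut the ribbon to leave at least $M$ in each of $U$ and $V$.

It remains to show that if $U$ and $V$ both contain at least $u\geq r$ rainbows, then some imitation leaves at least $u-r$ in both. The points $p_1,\ldots,p_r$ divide $U$ and $V$ into gaps, and the type decides which gaps finish in $U$ and which in $V$. Some gap of $U$ and some gap of $V$ finish on opposite sides. Indeed, the first gap of $U$ stays in $U$; and if no gap of $V$ finishes in $V$, then some gap of $U$ does. Choose the points in different rainbows, among the first few and the last few of $U$ and of $V$, so that all the other rainbows lie in these two gaps.
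\end{proof}

A given ordering may contain nothing that resembles the ribbon of Lemma~\ref{lem:ribbon}. But such orderings are very rare, and we avoid them by keeping many orderings available. A family of orderings of $m$ segments is \emph{large} if it has at least $w^mK^{-Bw}$ members, where $B$ is bounded. Since $w^me^{-w}\leq m!\leq w^m$, we may equally well put $m!$ in place of $w^m$.

Erd\H{o}s~\cite{Erdos} proved that, for fixed $r,t\geq2$ and large $v$, an $r$-uniform hypergraph with $v$ vertices and at least $v^{r-1/t^{r-1}}$ edges contains a complete $r$-partite hypergraph with parts of size $t$. Taking $v=rN$ gives the following, which is trivial when $r=1$.
\begin{itemize}
\item[(E)] Let $\kappa=t^{-r}$. For large $N$, every subset of $\{1,\ldots,N\}^r$ of size at least $\frac12N^{r-\kappa}$ contains a product $A_1\times\cdots\times A_r$ with all $|A_i|=t$.
\end{itemize}

\begin{lemma}
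\label{lem:bulk}
Fix $\eps>0$. Let $\cS$ be a set of segments of bounded length, and let $\cF$ be a large family of orderings of $\cS$. Take manoeuvres of bounded length, no two sharing an input. Let $\ell$ be their total length, and let $\cS'$ be the result of performing them all. Then there is a large family of orderings of $\cS'$, each of which can be reached from a member of $\cF$ with at most $\ell$ switches and overhead at most $\eps w$.
\end{lemma}

\begin{proof}
Assume $\eps<1$, and consider one type, with $r$ inputs. The recipe of Lemma~\ref{lem:ribbon} has $n=M\lfloor M/r\rfloor$ imitations. Apart from the imitation points, it involves $a=r(4M+4)+M$ \emph{cut points}: the ends and division points of the original intervals, and the points at which the runs begin. Fix $M$ so large that $3a\leq\eps n/2$. Put $t=n+a$ and $\kappa=t^{-r}$.

\medskip\noindent\emph{Claim.} Fix $\Delta>0$, and suppose that $P\geq\Delta w$ of the manoeuvres have this type. Then we can perform a set of at least $\kappa P/(48r)$ of them and reach a large family, using only the switches of these manoeuvres, with overhead at most $\eps/2$ per manoeuvre.
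\medskip

The claim implies the lemma. There are boundedly many types, so a bounded number of applications leaves fewer than $\Delta w$ manoeuvres of each type. We perform these in a single turn with no switches: cut out their inputs, form the new segments from the parts, and insert the new segments at arbitrary places among the others. We can reach every ordering in which the untouched segments have the same relative order as in some member of the current family. So the proportion of orderings available does not fall. The overhead is $O(\Delta w)+K^4$, which is at most $\eps w/2$ if $\Delta$ was chosen small enough.

We now prove the claim. Let $m=|\cS|$ and $|\cF|\geq w^mK^{-Bw}$. Put $N=K^{B'}$, where the constant integer $B'\geq10$ is so large that
\begin{equation}
\label{eqn:N}
N^{\kappa\Delta/8}\geq14K^B.
\end{equation}
Note that $N=w^{o(1)}$. For $j\leq P/2$, a \emph{$j$-state} is a set of $j$ of our $P$ manoeuvres, together with an ordering of the $m+j$ segments that result from performing them.

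Divide the $m+j$ places in an ordering, as evenly as possible, into $N^2$ consecutive \emph{cells}. Each cell has between $P/(2N^2)$ and $2w/N^2$ places. Group the cells into $N$ \emph{zones} of $N$ consecutive cells. The \emph{address} of an unperformed manoeuvre is the $r$-tuple of cells holding its inputs. An address is \emph{popular} if at least $P/(4N^{2r})$ unperformed manoeuvres have it. A state is \emph{crowded} if it has fewer than $N^{2r-\kappa}$ popular addresses.

First, we count crowded states. In any $j$-state, at least $q=\lceil P/4\rceil$ manoeuvres have popular addresses. A crowded state is determined by the performed set, $q$ such manoeuvres, the set of popular addresses, the places of the inputs of these $q$ manoeuvres, and the places of the other segments. As $rq\leq w$, the number of crowded $j$-states is at most
\begin{equation}
\label{eqn:crowded}
3^w\,2^{N^{2r}}\bigl(N^{2r-\kappa}(2w/N^2)^r\bigr)^q\,w^{m+j-rq}\leq7^wN^{-\kappa P/4}w^{m+j}.
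\end{equation}

Second, we show that there are many ways to proceed from a state that is not crowded. At least $\frac12N^{r-\kappa}$ of the $r$-tuples of zones contain at least $\frac12N^{r-\kappa}$ popular addresses each. At most $r^2N^{r-1}$ tuples repeat a zone, and at most $r^2N^{r-1}$ share a zone with a given tuple. Since $\kappa\leq1/4$, we can greedily select $J=\lceil\sqrt N\rceil$ of these rich tuples that involve $rJ$ different zones. By (E), each selected tuple contains a product $A_1\times\cdots\times A_r$ of popular addresses, with $|A_i|=t$.

For each selected tuple, assign the points of colour $i$ used in the recipe to different cells of $A_i$, preserving their order in the original interval. Fix all these selections and assignments for each state. The points of an imitation now give a popular address; choose any unperformed manoeuvre with this address. For each cut point, choose any segment in its cell; the cut will be made just before that segment. The number of ways to make these choices is at least
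\begin{equation}
\label{eqn:out}
\bigl(P/(4N^{2r})\bigr)^{Jn}\bigl(P/(2N^2)\bigr)^{Ja}.
\end{equation}

In each selected zone, the chosen inputs and cuts occur in the same order as the corresponding points. So we can follow $J$ copies of the recipe side by side. One turn makes $J(a-M)$ cuts, assembles the $J$ ribbons, and puts them at the start of the line. Each of $M$ further turns makes one run on every ribbon, leaving the ribbons in place. This is legal, because a ribbon comes from $r$ zones and so has $O(w/N)\leq w/K$ wagons. We reach a $(j+Jn)$-state. As $J\geq K^5$, the overhead is
\[
J(a-M)+1+M(2J+1)+(M+1)K^4\leq3Ja\leq\eps Jn/2.
\]

Third, we bound the number of ways in which a given state can be reached like this. Record the permutation of the pieces in the first turn, the locations of its $J(a-M)$ joins, and the length of $U$ at the end of each of the $JM$ runs. There are at most
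\begin{equation}
\label{eqn:in}
(Ja+1)!\,(w+1)^{Ja}\leq(2Nw)^{Ja}
\end{equation}
records. The record and the final state determine the initial state and all our choices. Indeed, the joins locate the ribbons, and so we know the pair $(U,V)$ at the end of the last run on each. The first wagon of $V$ identifies the manoeuvre just performed, since no two manoeuvres share an input. We can therefore undo this manoeuvre, and continue in the same way through every run. Then we undo the first turn.

Finally, let $\cR_j$ be the set of $j$-states that can be reached from $\cF$ by repeating this process, where $j$ is a multiple of $Jn$. Divide~\eqref{eqn:out} by~\eqref{eqn:in}, and use $a\leq n$ and $2r+3<6r$. We find that
\[
|\cR_{j+Jn}|\geq(wN^{-6r})^{Jn}|\cR_j|
\]
provided that at most half of the states in $\cR_j$ are crowded. Suppose, inductively, that $|\cR_j|\geq w^{m+j}K^{-Bw}N^{-6rj}$. If $j\leq\kappa P/(48r)$, this is at least $w^{m+j}K^{-Bw}N^{-\kappa P/8}$, which by~\eqref{eqn:N} is at least twice~\eqref{eqn:crowded}. So the induction continues until $j$ first exceeds $\kappa P/(48r)$. At that point, keep only the states with the most common performed set. This loses a factor of at most $2^w$ and leaves a large family, as claimed.
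\end{proof}

\section{Solving the Line puzzle}
\label{sec:solve}

We begin with Phase~2.

\begin{lemma}
\label{lem:finish}
Fix $\eps>0$. Let $\cF$ be a large family of orderings of $m$ segments of bounded length, and choose a target ordering of these segments. Then some member of $\cF$ can be taken to the target with at most $(1+\eps)m$ switches and overhead at most $\eps w$.
\end{lemma}

\begin{proof}
Fix $k$ with $k/(k-1)\leq1+\eps$. If $m\leq\eps w/3$, one turn is enough. Otherwise, number the segments $1,\ldots,m$ in target order, and put $q=\lfloor m/(8k^2)\rfloor$.

In a given ordering, the \emph{trail} from a segment $X_1$ is $X_1,Y_1,\ldots,X_k,Y_k$, where $Y_i$ is the segment that follows $X_i$ and $X_{i+1}=Y_i-1$. It is \emph{clean} if all $2k$ terms exist and are distinct. If a trail is not clean, we end it at the last $X_i$ before the first missing or repeated term. Each segment lies on at most $2k$ trails, so any collection of at least $m/2$ trails includes $q$ disjoint ones.

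Suppose that an unclean trail ends at $X_i$. Then $X_i$ is last in the ordering, or $Y_i=1$, or one of $Y_i$ and $Y_i-1$ is an earlier term. Given the trail, this leaves at most $4k$ possibilities for what follows $X_i$. So an ordering with $q$ disjoint unclean trails can be described by giving the set of their starts, the set of their ends, what follows each of the $m-q$ segments that are not ends, and lastly what follows each end. There are at most $(16k)^ww^{m-q}$ such orderings. This is less than $|\cF|/2$, since $q=\Omega(w)$ and $K=w^{o(1)}$.

Hence at least half of the members of $\cF$ have $q$ disjoint clean trails. There are at most $2^ww^{kq}$ possible systems of such trails, so one system is shared by at least $w^{m-kq}K^{-O(w)}$ members. Join each pair $X_iY_i$ of this system into a single segment. These members then form a large family of orderings of $m-kq$ segments.

For each trail in the system, the last wagons of $X_1,\ldots,X_k$ form a manoeuvre by Lemma~\ref{lem:criterion}, since they lie in different inputs. Performing it joins $X_{i+1}$ to $Y_i=X_{i+1}+1$ for all $i<k$. So Lemma~\ref{lem:bulk} takes us, with at most $kq$ switches, to a large family of orderings of $m-(k-1)q$ segments, each a factor of the target.

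After a bounded number of repetitions, at most $\eps w/3$ segments remain, and one more turn reaches the target. We use at most $mk/(k-1)$ switches, and Lemma~\ref{lem:bulk} allows us to keep the overhead of the repetitions below $\eps w/3$ in total.
\end{proof}

Each manoeuvre adds one segment. So in Phase~1 we want to deal with all the wagons in only about $w/2$ manoeuvres. The factor $1/2$ comes from a familiar fact: multiplying a permutation by a transposition either splits a cycle or merges two, and in the long run splits and merges must balance.

\begin{lemma}
\label{lem:circuit}
Let $\rho$ be a permutation of the wagons whose arcs $x\to\rho(x)$ include all the links of a set of segments. Let $x_1y_1,\ldots,x_ly_l$ be distinct links, with $l\geq2$. Form $\rho'$ by replacing these arcs by the arcs $x_i\to y_{i-1}$, with indices modulo $l$. Let $c$ and $c'$ be the numbers of cycles of $\rho$ and $\rho'$ that contain some $x_i$.

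Then some rotation of $(x_1,\ldots,x_l)$ can be divided into $(l+1+c'-c)/2$ consecutive parts that can be performed in turn as manoeuvres. If $c'\geq2$, or if $c=c'=1$, this can be done with one part fewer.
\end{lemma}

\begin{proof}
Call an arc \emph{loose} if it is not a link. Every cycle of $\rho$ has a loose arc. After choosing a rotation, delete $x_1y_1$; this is Step~1. It opens a cycle into a path $Q$ from $y_1$ to $x_1$. For $i=2,\ldots,l$, Step~$i$ replaces $x_i\to y_i$ by $x_i\to y_{i-1}$. If $x_i$ is on $Q$, the step is a \emph{split}: the part of $Q$ from $y_{i-1}$ to $x_i$ becomes a cycle. Otherwise it is a \emph{merge}: the cycle through $x_i$ is opened and put at the front of $Q$. In both cases $Q$ now starts at $y_i$. At the end, a loose arc $x_1\to y_l$ closes $Q$ and gives $\rho'$. There are $l-1$ splits and merges, and $c'-c$ more splits than merges. So there are $(l-1+c'-c)/2$ splits.

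We shall declare certain steps \emph{firm}, meaning that the new arc is a link. Every other step, including Step~1, begins a new part. Our choices will ensure that every cycle split off has a loose arc. The root of a firm step $i$ is then never $y_{i-1}$. So by Lemma~\ref{lem:criterion} we need only check that, within each part, at most one root is repeated.

For the first assertion, let the firm steps be the merges. The root of a merge lies on the cycle being merged, and then stays on $Q$ for the rest of the part. So the firm steps of a part have different roots, as required.

Now suppose that $c'\geq2$. Some cycle of $\rho$ that contains an $x_i$ is not contained in a single cycle of $\rho'$. For otherwise $x_i$, $y_i$ and $x_{i+1}$ would share a cycle of $\rho'$ for every $i$, giving $c'=1$. Let $\mu$ be a loose arc on this cycle of $\rho$. Every wagon on the cycle leads to some $x_i$ along unchanged arcs, so one of these $x_i$ does not share a cycle of $\rho'$ with $\mu$. Rotate so that it is $x_1$. Then $\mu$ is on $Q$ at the start, but not at the end.

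Call a split or merge \emph{special} if it takes $\mu$ off $Q$ or puts it back. There is one more special split than there are special merges. Let the firm steps be the special splits and the merges that are not special. This saves one part. A special split is firm, but its cycle has the loose arc $\mu$.

Again the firm steps of a part have different roots. The part has at most one special split, since a special merge begins a new part. The roots of its earlier firm steps therefore always lie on $Q$ or on the cycle through $\mu$, whereas the root of a firm merge does not. At a special split, the earlier firm steps of the part were merges, which put their roots in front of $\mu$ on $Q$, whereas the root of the split lies after $\mu$.

Finally, suppose that $c=c'=1$. Read the cycle of $\rho$ starting just after a loose arc $\mu$. Some $x_{i+1}$ comes before $x_i$; rotate so that $i=1$. Step~2 is then a split whose cycle contains $\mu$. Let the firm steps be Step~2 and the merges. This saves one part, and only the first part needs checking. Its merges have different roots. The root of Step~1 is joined to the end of $Q$ by links. If Step~2 takes this root off $Q$, then it is also the root of Step~2. If not, it stays on $Q$ throughout the part, and is not repeated. So only the root of Step~2 can be repeated.
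\end{proof}

To \emph{double} a wagon $g$ is to replace it by two wagons $g^-g^+$, in both the starting line and the target. A \emph{round} is a set of manoeuvres, no two sharing an input. In the next lemma and its proof, the constants implied in $O(w/k)$ are absolute.

\begin{lemma}
\label{lem:plan}
Fix an integer $k\geq10$, and take a starting line and a target. After doubling $O(w/k)$ wagons, there is a set $\cS$ of segments of bounded length with the following properties.
\begin{enumerate}
\item Every ordering of $\cS$ arises from the starting line by reordering $O(w/k)$ pieces.
\item A bounded number of rounds takes $\cS$ to a set of at most $w/2+O(w/k)$ segments, some ordering of which is a rotation of the target. The manoeuvres have length at most $k$, and total length at most $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ and $\tau$ send each wagon to the next one in the starting line and the target respectively, both read cyclically. Cut each cycle of $\tau^{-1}\pi$ into as few stretches of at most $k$ wagons as possible, and close each stretch into a cycle. Call the resulting permutation $\alpha$, and let $\pi'=\tau\alpha$. Then $\pi'$ differs from $\pi$ at no more than $2w/k$ wagons, and so has $O(w/k)$ cycles. Choose a set $G_0$ of $O(w/k)$ wagons that meets every cycle of $\pi'$, and every stretch of $k$ consecutive wagons on such a cycle.

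A \emph{circuit} is a cycle $(x_1,\ldots,x_l)$ of $\alpha$ with $l\geq2$. Writing $y_i=\pi'(x_i)$, we have $\tau(x_i)=y_{i-1}$. For a set $D$ of circuits, let $\rho_D$ be the permutation that agrees with $\tau$ on these circuits and with $\pi'$ elsewhere. Adding the circuits to $D$ one at a time takes $\pi'$ to $\tau$, by changes of the kind in Lemma~\ref{lem:circuit}. We must choose their order so that the saving in that lemma occurs often enough, and so that few rounds are needed.

\medskip\noindent\emph{The order of the circuits.}
Let $L=k^{2k+2}$. Measure distance in the graph that joins each $x$ to $\pi'(x)$ and $\tau(x)$. This graph has maximum degree at most $4$, and the wagons of a circuit are within distance $2k$ of each other. Colour the circuits with boundedly many colours, so that circuits within distance $6L$ of each other get different colours.

We construct the order backwards. Start with all circuits in $D$, and repeat the following. Remove from $D$ a circuit $\gamma$ of the highest remaining colour, and call it a \emph{leader}. For the new set $D$, let $Z_\gamma$ be a shortest cycle of $\rho_D$ that meets $\gamma$ and misses $G_0$, if there is one. If $Z_\gamma$ exists and has length at most $L$, also remove a circuit that has wagons both on and off $Z_\gamma$, and call it the \emph{partner} of $\gamma$. There is such a circuit in $D$. Otherwise the wagons of $Z_\gamma$ would be permuted by $\pi'$, and so would include a member of $G_0$.

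We process the circuits in the reverse of the order of removal. In particular, a partner comes immediately before its leader.

\medskip\noindent\emph{The wagons to be doubled.}
Choose $\theta$ uniformly from $\{k^{-2},k^{-4},\ldots,k^{-2k}\}$, and then put each wagon into a set $G_1$ independently with probability $\theta$. Form a set $G_2$ as follows. Let $x$ lie in a circuit, let $\rho$ be the permutation just before this circuit is processed, and suppose that the cycle of $\rho$ through $x$ is longer than $L$. If the $L$ consecutive wagons of that cycle ending at $x$ miss $G_1$, put $x$ into $G_2$. If the $L$ consecutive wagons starting at $\pi'(x)$ miss $G_1$, put $\pi'(x)$ into $G_2$. Given $\theta$, a wagon lies in $G_1\cup G_2$ with probability at most $\theta+2e^{-k^2}\leq2\theta$.

Let $G=G_0\cup G_1\cup G_2$, and call a cycle \emph{intact} if it misses $G$. A leader $\gamma$ is \emph{lucky} if either
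\begin{itemize}
\item[(A)] just before $\gamma$ is processed, no intact cycle meets it; or
\item[(B)] $\gamma$ has a partner and $Z_\gamma$ is intact.
\end{itemize}
If $Z_\gamma$ does not exist, (A) holds. Otherwise, let $z$ be its length. If $\theta z\leq1/k$, then $z\leq L$, and (B) fails with probability at most $2/k$. If $\theta z\geq k$, then (A) fails with probability at most $ke^{-k}\leq1/k$, by the minimality of $z$. At most one of the $k$ values of $\theta$ falls into neither case. So $\gamma$ is unlucky with probability at most $3/k$. We may therefore fix an outcome in which $|G|$ and the number of unlucky leaders are both $O(w/k)$.

Double the wagons of $G$. In each $\rho_D$, replace $g$ by the arc $g^-\to g^+$; a circuit that contained $g$ now contains $g^+$. Let the links of $\cS$ be all the arcs of $\pi'$ other than the arcs $g^-\to g^+$. This gives $|G|$ segments of bounded length. The first property holds, because all but $O(w/k)$ links are present in the starting line.

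\medskip\noindent\emph{The number of manoeuvres.}
When we come to a circuit $\gamma$ of length $l$, the current links are arcs of the current $\rho_D$. They include the $l$ arcs out of $\gamma$, and none of the arcs $g^-\to g^+$. Deleting the latter arcs from $\rho_D$ leaves intact cycles and paths. Close each path by an arc from its own end to its own start, and apply Lemma~\ref{lem:circuit} to the resulting permutation. Let $R_\gamma$ be the number of manoeuvres obtained.

Let $u$ and $u'$ be the numbers of intact cycles that meet $\gamma$ before and after it is processed, and write $c=u+v$ and $c'=u'+v'$. The cycles counted by $c$ contain exactly $v$ closing arcs, and those counted by $c'$ cover the same wagons. So $v'\leq v$. Define
\[
e(\gamma)=2R_\gamma-l-(u'-u).
\]
By Lemma~\ref{lem:circuit} we have $e(\gamma)\leq1+v'-v\leq1$, and $e(\gamma)\leq-1$ if $c'\geq2$ or $c=c'=1$.

If a leader satisfies (A), then $u=0$, so either $v'<v$ or $c'\geq c$. In both cases $e(\gamma)\leq0$. If a leader satisfies (B), then just after its partner is processed, the intact cycle $Z_\gamma$ contains some but not all of the partner's wagons. So the partner has $c'\geq2$, and the two values of $e$ have sum at most $0$.

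There remains the partner $\gamma'$ of a leader for which $Z_\gamma$ is not intact. We show that $e(\gamma')\leq0$. For this circuit, $e(\gamma')>0$ would require $c'=1$ and $v'=v$. Since $Z_\gamma$ meets $\gamma'$ and is not intact, we would have $u'=0$ and $v'=v=1$. So just one of the paths would meet $\gamma'$ before it is processed, and the cycles counted by $c$ would contain just one wagon $g^+$. Afterwards, as $u'=0$, all of $\gamma'$ would lie on the path starting at this $g^+$, and so on a single cycle of the new $\rho_D$. But $\gamma'$ has wagons both on and off $Z_\gamma$.

It follows that $\sum e(\gamma)$ is at most the number of unlucky leaders. The terms $u'-u$ sum to zero, since neither $\pi'$ nor $\tau$ has an intact cycle, and the lengths $l$ sum to at most $w$. Hence $\sum R_\gamma\leq w/2+O(w/k)$. We finish with $|G|+\sum R_\gamma$ segments, all of whose links are arcs of $\tau$.

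\medskip\noindent\emph{The rounds.}
The manoeuvres for a circuit involve only wagons from the segments that meet it when its processing starts. By the choice of $G_2$, these wagons are within distance $L$ of the circuit (we locate $g^-$ and $g^+$ at $g$). So the at most $2k$ manoeuvres for a leader and its partner involve only wagons within distance $3L$ of the leader. For different leaders of the same colour, these sets of wagons are disjoint. We can therefore take the colours in increasing order, and for each $j\leq2k$ collect the $j$th manoeuvres belonging to the leaders of that colour into one round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
If (b) failed then, along a subsequence, the exceptional lines would form a large family of orderings of $w$ one-wagon segments. This contradicts Lemma~\ref{lem:finish}.

For (a), apply Lemma~\ref{lem:plan} with a large constant $k$. It is enough to solve the puzzle with doubled wagons and with $2K$ in place of $K$, since deleting the wagons $g^+$ then gives a solution of the original puzzle. In one turn, with overhead $O(w/k)$, we can reach any ordering of $\cS$. The family of all orderings is large. Apply Lemma~\ref{lem:bulk} to each round in turn; the segments keep bounded length, as there are boundedly many rounds. With at most $w$ switches and overhead at most $w/k$, we reach a large family of orderings of at most $w/2+O(w/k)$ segments. By Lemma~\ref{lem:finish}, one of these can be taken to a rotation of the target with at most $w/2+O(w/k)$ switches and overhead at most $w/k$. One more turn corrects the rotation. The result follows when $k$ is large enough in terms of $\eps$.
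\end{proof}

\section{How many moves are unavoidable?}
\label{sec:lower}

This section does not depend on the previous two. The last wagon in the headshunt, if there is one, is \emph{exposed}. Every other wagon has a \emph{follower}: the next wagon on its track, or else the buffer stop of its siding. If a wagon is exposed neither before nor after a move, the move does not change its follower.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p_0,\ldots,p_n$ be a path in the inglenook graph. Call wagons $x$ and $x'$ a \emph{crossed pair} if their followers are $y$ and $y'$ in $p_0$, but $y'$ and $y$ in $p_n$. Each of them is exposed in at least one of $p_1,\ldots,p_n$. We claim that they are exposed at least three times between them.

Suppose instead that $x$ is exposed only in $p_i$, and $x'$ only in $p_j$, where $i<j$. Then $y'$ follows $x$ at all times after $i$, and follows $x'$ at all times before $j$. So $j=i+1$. Consider the concatenation preserved by the move from $p_i$ to $p_{i+1}$, with the buffer stop appended. It contains $x$ and $x'$, and $y'$ comes directly after each of them. This is impossible, and the claim follows. As a position has at most one exposed wagon, $n$ is at least three times the number of disjoint crossed pairs.

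We now relabel $p$ so as to create many crossed pairs. Ignore the exposed wagon. Working from the far end of each track, divide its wagons into groups of four, leaving a remainder of at most three at the near end. Replace each group $abcd$ by $adcb$. Then $\{a,c\}$ and $\{b,d\}$ are crossed pairs.

Next, pair off as many sidings as possible whose remainders have the same size. In two paired sidings, number the remainders $x_1,x_2,\ldots$ and $x'_1,x'_2,\ldots$ from the far end. Exchange $x_i$ with $x'_i$ for odd $i$. Every $\{x_i,x'_i\}$ is then a crossed pair. At most $4$ wagons in the headshunt and $1+2+3$ wagons in the sidings are left over. So the distance is at least $3(w-10)/2$.

For the mean, note that a wagon keeps its follower under a random relabelling with probability at most $1/w$. Every other wagon, apart from one that is exposed in $p$, must be exposed after some move. So $\bar d(p)\geq w-2$.
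\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
A move is specified by a siding, a direction and a number of wagons. Unless it uses Siding~1, this number is at most $w^\beta$. In a shortest path, no two consecutive moves use the same siding. So the number of positions within distance $n$ of $p$ is at most
\[
(n+1)(2s)^nw^{\lceil n/2\rceil+\beta\lfloor n/2\rfloor}.
\]
If $n=\lfloor\lambda w\rfloor$ for a fixed positive $\lambda<2/(1+\beta)$, this is $w^{\lambda(1+\beta)w/2+o(w)}=o(w!)$. Almost all relabellings are therefore further than $n$ from $p$.
\end{proof}

Several questions remain. Our error terms tend to zero very slowly: is the diameter $3w/2+O(1)$ when there are two sidings and every track can hold all the wagons? Theorem~\ref{thm:short} forces the leading constant of the diameter above $3/2$ only when $\beta<1/3$, so can a headshunt of length $w^\beta$ achieve $3/2$ for some fixed $\beta<1$? Finally, the classic puzzle prescribes the order of only five of its eight wagons. Our upper bounds apply to the enlarged version of that puzzle, but our lower bounds do not. What is the correct constant when only a fixed fraction of the wagons has to be put in order?

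\end{document}
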